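# Spurious modes and the critical bandwidth in density estimation with Student kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much smoothing a Student t(ν) kernel estimate needs in order to have the correct number of modes on the whole real line. The density is assumed to have a bounded continuous second derivative and, in the interval where it is positive, finitely many stationary points, all nondegenerate. We show that a vanishing bandwidth can give the correct number if and only if $x^{\nu+2}\Pr(|X|>x)\to0$. For regular tails of index $a>\nu+2$, possibly infinite, the critical bandwidth is $n^{-\gamma+o_p(1)}$ with an explicit $\gamma$. For Weibull-type tails and $\nu>2$, we also find its leading constant. With normal or lognormal data, the Gaussian kernel produces spurious modes at every polynomially small bandwidth, whereas $\nu\le2$ removes them at $n^{-1/5+o(1)}$. For regular tails and a square-integrable second derivative, the best rate of mean integrated squared error without spurious modes is obtained at $\nu=\min\{2,\sqrt{2a}-2\}$. With normal data, t(2) attains $n^{-4/5}$ up to a logarithmic factor, and no smooth symmetric unimodal kernel with convex tails attains it exactly.

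**Keywords:** Critical Bandwidth; Multimodality; Nonparametric Density Estimation; Student Kernel; Tail Index.
**JEL Classification:** C14.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a univariate density $f$ having $k$ modes, and that $f$ is estimated by

$$\widehat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(t)=h^{-1}K(t/h).$$

Write $N(h)$ for the number of modes of $\widehat f_h$ on the whole line, meaning the number of times $\widehat f_h'$ changes sign from positive to negative. The critical bandwidth of Silverman (1981) is $\widehat h_{\rm c}=\inf\{h:N(h)\le k\}$.

Abadir and Lubrano (2024) take $K$ to be the Student t(ν) density

$$K(t)=c_\nu\left(1+\frac{t^2}{\nu}\right)^{-(\nu+1)/2},\qquad c_\nu=\frac{\Gamma(\frac{\nu+1}2)}{\sqrt{\pi\nu}\,\Gamma(\frac\nu2)}, \tag{1}$$

because its polynomial tail leads to explicit bandwidth formulae. They choose $\nu$ among 2.5, 4, 6 and 30 according to the sample's distance from normality, then use the estimate to locate bumps in a long-tailed distribution of wages. This raises a question that bandwidth formulae do not address: what does the polynomial tail of the kernel do to the bumps?

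For the Gaussian kernel, Silverman (1981) showed that $N(h)$ is monotone in $h$. Mammen et al. (1992) proved that $\widehat h_{\rm c}$ is of order $n^{-1/5}$ for regular densities with compact support, and Mammen (1995) studied the expected number of modes in a fixed interval. Hall et al. (2004) considered compactly supported kernels, for which monotonicity fails.

Unbounded supports are a known obstacle. The critical bandwidth is then governed by the extreme observations, which is why Hall and York (2001) count modes only inside a chosen interval. Geshkovski et al. (2024) quantified the difficulty. For normal data, the Gaussian kernel and polynomially small $h$ in a wide range, the expected number of modes has order $h^{-1}\sqrt{\log(1/h)}$, and almost all of them lie in two belts in the tails. Other remedies alter the estimator, by reweighting or moving the observations (Hall and Huang 2002, Hall and Kang 2005). The tails of $K$ and $f$ are also known to interact in likelihood cross-validation (Hall 1987), although that work does not concern modes.

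We shall show that a Student kernel removes these modes without trimming and without altering the estimator. Under the conditions stated below, we determine when it does so, at which bandwidth, and for which $\nu$ the cost in accuracy is smallest. We know of no earlier result in which an ordinary kernel estimate has the correct number of modes on the whole line, for a density with unbounded support, at a polynomially small bandwidth. Our bounds hold simultaneously over $h$, so they apply to data-driven bandwidths. All proofs are in the Technical appendix.

## 2 Method for counting the modes

We maintain the following condition throughout.

**Assumption 1** *The density $f$ has a bounded continuous second derivative on $\mathbb R$. The set $\{f>0\}$, called the support, is an interval. In it, $f$ has finitely many stationary points, all with $f''\ne0$, and $k$ of them are modes.*

Let $m(x)=\mathrm E\widehat f_h'(x)$ and $\psi=-\log f$. For any kernel, put $\kappa=\int K'(t)^2\,\mathrm dt$. For the kernel (1), with any $\nu>0$,

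$$K'(t)=-\frac{b_\nu t}{(\nu+t^2)^{(\nu+3)/2}},\qquad b_\nu=(\nu+1)\nu^{(\nu+1)/2}c_\nu,\qquad \kappa=\frac{b_\nu^2\,B(\frac32,\nu+\frac32)}{\nu^{\nu+3/2}}, \tag{2}$$

where $B$ is the beta function. The central observations therefore contribute to the slope of $\widehat f_h$ at a distant point $x$ by an amount of order

$$p(x)=h^\nu x^{-\nu-2}.$$

The first lemma shows that this contribution adds to that of $f'$.

**Lemma 1** *Let $K$ be the t(ν) kernel. Place the origin in the support, to the right of all stationary points. There are $c>0$ and a point $x_1>0$ of the support such that, for all $x\ge x_1$ and $h\le1$,*

$$-m(x)\ge c\left\{p(x)+\int_{x/2}^{3x/2}K_h(x-y)|f'(y)|\,\mathrm dy\right\}. \tag{3}$$

An informal calculation explains why this matters. In a light tail, $-m$ is close to $\psi'f+b_\nu p$, and the variance of $\widehat f_h'$ is close to $\kappa f/(nh^3)$. Without the term $p$, the squared signal-to-noise ratio is proportional to $nh^3\psi'^2f$. This vanishes far enough in the tail, which is how Geshkovski et al. (2024) locate their belts. With the term $p$,

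$$\frac{(\psi'f+b_\nu p)^2}{\kappa f/(nh^3)}\ \ge\ \frac{4b_\nu\psi'(x)}{\kappa x^{\nu+2}}\,nh^{\nu+3}, \tag{4}$$

and the small factor $f$ has cancelled. The tails thus require $nh^{\nu+3}$ to be large, while the neighbourhoods of the true modes require $nh^5$ to be large. The two requirements coincide at $\nu=2$.

Our results on the presence of spurious modes hold for a wider class of kernels.

**Definition 1** *The class $\mathcal K_\nu$ consists of the symmetric, twice continuously differentiable densities that are nonincreasing on $(0,\infty)$, with $tK''(t)$ bounded and $K'(t)=O(|t|^{-\nu-2})$ as $|t|\to\infty$.*

The t(ν) kernel belongs to $\mathcal K_\nu$. The Gaussian kernel belongs to $\mathcal K_\nu$ for every $\nu$.

## 3 Light-tailed setup and illustration of the solution

### 3.1 Limiting solution for the critical bandwidth

Consider first Weibull-type tails, by which we mean that $f>0$ on $\mathbb R$ and

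$$|\psi'(x)|\sim\beta\lambda|x|^{\beta-1}\quad\text{as }|x|\to\infty \tag{5}$$

for some $\beta,\lambda>0$. This covers the logistic density, the normal density and finite mixtures of normals.

**Theorem 1** *Let $K$ be the t(ν) kernel, and let $f$ satisfy Assumption 1 and (5). Suppose that $\nu>2$, or that $\nu=2$ and $\beta<5$. Define*

$$h_n=\left(\frac{\nu\log n}{\lambda(\nu+3)}\right)^{1/\beta}\left(\frac{\kappa}{2\beta\nu b_\nu n}\right)^{1/(\nu+3)}. \tag{6}$$

*There is $h_0>0$ such that, for each $\varepsilon\in(0,1)$ and some $c>0$ depending on $\varepsilon$, the following hold with probability tending to one:*

*(a) $N(h)=k$ for all $h\in[(1+\varepsilon)h_n,\,h_0]$;*

*(b) $N(h)\ge n^c$ for all $h\le(1-\varepsilon)h_n$.*

*In particular, $\widehat h_{\rm c}/h_n\xrightarrow{p}1$.*

The transition is abrupt: an arbitrarily small percentage change in $h$ takes the count from a power of $n$ to exactly $k$. The upper limit $h_0$ is needed because heavy smoothing can change the number of modes of $K_h*f$ itself.

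### 3.2 The normal case

For a normal density with standard deviation $\tau$, we have $\beta=2$ and $\lambda=1/(2\tau^2)$. The t(2) kernel has $b_2=3$ and $\kappa=45\pi/2^{21/2}$, so (6) becomes

$$h_n\approx0.30\,\tau\sqrt{\log n}\;n^{-1/5}.$$

This has the form of the usual normal reference rule, with an extra factor $\sqrt{\log n}$. For the t(6) kernel, the threshold has the much larger order $\sqrt{\log n}\,n^{-1/9}$.

## 4 General solution

### 4.1 Order of the critical bandwidth

Wage distributions call for heavier tails than (5). We use the convention $1/\infty=0$.

**Assumption 2** *The support is unbounded on the right. For some $a\in(0,\infty]$, we have $x\psi'(x)\to a+1$ and $\psi'(x)\le e^{o(\psi(x))}$ as $x\to\infty$. The left tail is no heavier, in the sense that $\liminf(1+|x|)|\psi'(x)|\ge a+1$ as $x$ approaches the left end of the support.*

A finite $a$ is the Pareto index of the right tail. The lognormal density and the densities satisfying (5) have $a=\infty$. Define

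$$\gamma=\min\{\gamma_1,\gamma_2,\gamma_3\},\qquad \gamma_1=\frac15,\qquad\gamma_2=\frac{1-\nu/a}{\nu+3},\qquad\gamma_3=\frac1{\nu+2}-\frac1a. \tag{7}$$

**Theorem 2** *Let $f$ satisfy Assumptions 1 and 2.*

*(a) Let $K$ be the t(ν) kernel, with $a>\nu+2$. There is $h_0>0$ such that, for each $\varepsilon>0$, with probability tending to one, $N(h)=k$ for all $h\in[n^{-\gamma+\varepsilon},h_0]$.*

*(b) Let $K\in\mathcal K_\nu$. For each $\varepsilon>0$ there is $c>0$ such that, with probability tending to one, $N(h)\ge n^c$ for all $h\le n^{-\gamma-\varepsilon}$.*

*Hence $\widehat h_{\rm c}=n^{-\gamma+o_p(1)}$ under the conditions of (a).*

Each term of (7) corresponds to one source of spurious modes. The first is noise near the true modes. The second is noise in the belt where $|f'|$ and $p$ are comparable. The third is the isolation of the largest observations. Since

$$\gamma_2-\gamma_3=\frac1{\nu+3}\left(\frac3a-\frac1{\nu+2}\right),$$

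the belt matters more than the isolated observations exactly when $a>3\nu+6$.

For $a=\infty$, we get $\gamma=1/\max\{5,\nu+3\}$. Every $\nu\le2$ then restores, on the whole line, the exponent $1/5$ known for compact supports. For example, a t(2) kernel with $h$ of order $n^{-1/6}$ estimates $k$ consistently whenever $a>12$.

By contrast, letting $\nu\to\infty$ in (b) shows that the Gaussian kernel has polynomially many modes at every $h\le n^{1/a-\varepsilon}$. Part (b) also shows that a t(ν) kernel with $\nu>2$ has polynomially many modes at any bandwidth that is $O_p(n^{-1/5})$.

### 4.2 A necessary and sufficient condition

The restriction $a>\nu+2$ reflects a condition that requires no regularity of the tails beyond Assumption 1.

**Theorem 3** *Let $K$ be the t(ν) kernel, and let $f$ satisfy Assumption 1. If*

$$x^{\nu+2}\Pr(|X_1|>x)\to0\quad\text{as }x\to\infty, \tag{8}$$

*then there is a sequence $h\to0$, with $nh\to\infty$, along which $\Pr\{N(h)=k\}\to1$. If (8) fails, then for some $c>0$,*

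$$\limsup_{n\to\infty}\Pr\{N(h)>k\text{ for all }h\le c\}>0.$$

When (8) fails, therefore, no vanishing bandwidth gives a consistent count, even if it depends on the data. When $\mathrm E|X_1|^{2+\delta}<\infty$ for some $\delta>0$, condition (8) holds for every $\nu\le\delta$.

## 5 Choice of the degrees of freedom

Lowering $\nu$ removes spurious modes sooner, but it increases the bias. To weigh these effects, let $M(h)$ be the mean integrated squared error (MISE) at the fixed bandwidth $h$, and define

$$M^*=\inf\{M(h):N(h)\le k\}.$$

**Corollary 1** *Let $K$ be the t(ν) kernel. Let $f$ satisfy Assumptions 1 and 2, with $a>\nu+2$ and $\int f''^2<\infty$. Then $M^*=n^{-\rho+o_p(1)}$, where $\rho=2\min\{\nu,2\}\,\gamma$. For each $a>2$, the unique maximizer of $\rho$ over $0<\nu<a-2$ and the maximum are*

$$\nu^*=\min\{2,\sqrt{2a}-2\},\qquad \rho^*=\begin{cases}2(1-\sqrt{2/a})^2,&2<a\le8,\\ 1-4/a,&8\le a\le12,\\ \frac45(1-2/a),&12\le a\le\infty.\end{cases} \tag{9}$$

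*If (5) holds with $\beta<5$ and $\nu=2$, then $M^*$ has exact order $n^{-4/5}(\log n)^{2+4/\beta}$ in probability.*

Table 1 gives the exponents for light tails. A zero means that no polynomial rate is possible.

Table 1: Exponents of $\widehat h_{\rm c}$ and $M^*$ when $a=\infty$

| $\nu$ | 1 | 2 | 2.5 | 4 | 6 | 30 | Gaussian |
|---|---|---|---|---|---|---|---|
| $\gamma$ | 1/5 | 1/5 | 2/11 | 1/7 | 1/9 | 1/33 | 0 |
| $\rho$ | 2/5 | 4/5 | 8/11 | 4/7 | 4/9 | 4/33 | 0 |

Without the constraint on modes, all kernels with $\nu>2$ share the rate $n^{-4/5}$ and differ only by constants. With the constraint, they differ by powers of $n$. The best Student kernel has infinite variance, so it lies outside the range where the usual asymptotic MISE formula applies. For example, (9) selects the Cauchy kernel when $a=9/2$.

The logarithmic loss of t(2) cannot be removed entirely by choosing another kernel.

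**Theorem 4** *Let $f$ satisfy Assumption 1 and (5). Let $K$ be a symmetric, twice continuously differentiable density that is nonincreasing and eventually convex on $(0,\infty)$, with $tK''(t)$ bounded. Then $n^{4/5}M^*\xrightarrow{p}\infty$.*

These results are asymptotic, and $N(h)$ counts every mode however low it is. They also assume continuous data, so they do not judge bumps caused by tied wages.

## References

Abadir, K. M. and Lubrano, M. (2024), 'Explicit solutions for the asymptotically optimal bandwidth in cross-validation', *Biometrika* **111**, 809–823. Also AMSE Working Paper 2023-36, with technical appendix.

Dembo, A. and Zeitouni, O. (1998), *Large Deviations Techniques and Applications*, 2nd edn, Springer, New York.

Geshkovski, B., Rigollet, P. and Sun, Y. (2024), 'On the number of modes of Gaussian kernel density estimators', arXiv:2412.09080.

Hall, P. (1987), 'On Kullback-Leibler loss and density estimation', *Annals of Statistics* **15**, 1491–1519.

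Hall, P. and Huang, L.-S. (2002), 'Unimodal density estimation using kernel methods', *Statistica Sinica* **12**, 965–990.

Hall, P. and Kang, K.-H. (2005), 'Unimodal kernel density estimation by data sharpening', *Statistica Sinica* **15**, 73–98.

Hall, P., Minnotte, M. C. and Zhang, C. (2004), 'Bump hunting with non-Gaussian kernels', *Annals of Statistics* **32**, 2124–2141.

Hall, P. and York, M. (2001), 'On the calibration of Silverman's test for multimodality', *Statistica Sinica* **11**, 515–536.

Mammen, E. (1995), 'On qualitative smoothness of kernel density estimates', *Statistics* **26**, 253–267.

Mammen, E., Marron, J. S. and Fisher, N. I. (1992), 'Some asymptotics for multimodality tests based on kernel density estimates', *Probability Theory and Related Fields* **91**, 115–132.

Silverman, B. W. (1981), 'Using kernel density estimates to investigate multimodality', *Journal of the Royal Statistical Society B* **43**, 97–99.

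# Technical appendix

## A Lemmas

### A.1 Notation and elementary bounds

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or $x$, and may change between occurrences. We abbreviate "with probability tending to one" to whp. When treating the right tail, we place the origin as in Lemma 1. The left tail is treated by reflection.

We use two standard results. The first is Bernstein's inequality: a sum $S$ of independent centred variables, bounded by $b$ and with total variance at most $V$, satisfies
$$\Pr(S>y)\le\exp\{-y^2/(2V+2by/3)\}.$$
The second is a case of the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6). If $z_n\to\infty$ and $z_n^{-2}\log\mathrm Ee^{\theta z_nY_n}\to\theta^2/2$ for every real $\theta$, then $\log\Pr(Y_n>z_n)\sim-z_n^2/2$.

Let $K\in\mathcal K_\nu$, and define

$$W(x)=\widehat f_h'(x)-m(x),\qquad v(x)=\frac1{nh^3}\int(1+|s|)^{-2\nu-3}f(x-hs)\,\mathrm ds.$$

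Then $\operatorname{var}W(x)\le(nh^3)^{-1}\int K'(s)^2f(x-hs)\,\mathrm ds\le Cv(x)$. Splitting the integral at $|hs|=D$ gives, for any $D>0$,

$$v(x)\le\frac C{nh^3}\left\{\sup_{|y-x|\le D}f(y)+h^{2\nu+2}D^{-2\nu-3}\right\}. \tag{10}$$

The variance of $W(x)$ obeys the same bound, with $\kappa$ in place of $C$ as the coefficient of the supremum.

Since $K'$ is odd,

$$m(x)=\int_{|t|\le D}K_h'(t)\{f(x-t)-f(x)\}\,\mathrm dt+\int_{|t|>D}K_h'(t)f(x-t)\,\mathrm dt. \tag{11}$$

The function $-tK_h'(t)$ is a probability density, so

$$|m(x)|\le\sup_{|y-x|\le D}|f'(y)|+Ch^\nu D^{-\nu-2}. \tag{12}$$

Finally, $m=K_h*f'$ and $m'=K_h*f''$. These converge to $f'$ and $f''$ uniformly on compact sets as $h\to0$, and $|m'|\le\sup|f''|$.

### A.2 Proof of Lemma 1

The density decreases on $(0,\infty)$. Integrating by parts on that half-line,

$$-m(x)=\int_{-\infty}^0|K_h'(x-y)|f(y)\,\mathrm dy+\int_0^\infty\{K_h(x-y)-K_h(x)\}|f'(y)|\,\mathrm dy.$$

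Fix $x_*>0$ in the support, and let $x\ge x_*$ and $h\le1$. By (2), the first integral is at least $c_1p(x)$ for some $c_1>0$, because $f$ has positive mass on a bounded part of $(-\infty,0)$.

The expression in braces is nonnegative for $0\le y\le2x$. On $[x/2,3x/2]$ it is at least $cK_h(x-y)$, because $K_h(x)/K_h(x/2)$ is bounded away from one. The range $y>2x$ contributes at least

$$-K_h(x)f(2x)\ge-Cp(x)\,xf(2x).$$

By monotonicity and integrability, $xf(2x)\to0$ as $x$ approaches the right end of the support, and it is zero beyond a finite end. Choose $x_1\ge x_*$ in the support so that $Cxf(2x)\le c_1/2$ for all $x\ge x_1$. This gives (3). ∎

### A.3 Lemmas for the absence of spurious modes

**Lemma 2** *Let $K$ be the t(ν) kernel. There is $C$ such that whp, for all $|x|\le n$ and $n^{-1}\le h\le1$,*

$$|W|+h|\partial_xW|+h|\partial_hW|\le C\left\{\sqrt{v(x)\log n}+\frac{\log n}{nh^2}\right\}.$$

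**Proof** Each of $W$, $h\partial_xW$ and $h\partial_hW$ is a centred average of $h^{-2}J((x-X_i)/h)$, where $J(t)$ is $K'(t)$, $K''(t)$ or $-2K'(t)-tK''(t)$. In each case,
$$|J(t)|+(1+|t|)|J'(t)|\le C(1+|t|)^{-\nu-2}.$$
The variance is therefore at most $Cv(x)$, and the summands are bounded by $C/(nh^2)$. Bernstein's inequality and a union bound give the claim on a grid of mesh $n^{-5}$ in $(x,h)$.

The three functions have Lipschitz constants $O(n^3)$. Between neighbouring grid points they change by $O(n^{-2})\le C/(nh^2)$, while $v$ changes by a bounded factor. ∎

**Lemma 3** *Let $K$ be the t(ν) kernel. Let $G$ be a compact interval in the support, with all stationary points in its interior. There are $A>0$ and $h_0\in(0,1]$ such that whp, for all $h\in[A(\log n/n)^{1/5},h_0]$, the estimate has exactly $k$ modes in $G$.*

**Proof** Since $v\le C/(nh^3)$, Lemma 2 gives $|W|=o(1)$ and $|\partial_xW|\le CA^{-5/2}+o(1)$ on $G$. For large $A$ and small $h_0$, the functions $\widehat f_h'$ and $\widehat f_h''$ are thus as close as we wish to $f'$ and $f''$ on $G$.

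Near each stationary point, $f''$ is bounded away from zero. Hence $\widehat f_h'$ has exactly one zero there, with the same direction of crossing as $f'$. Elsewhere in $G$, $f'$ is bounded away from zero, so $\widehat f_h'$ has no zero. ∎

We always take the ends of $G$ to be the points $x_1$ that Lemma 1 provides for the two tails. Beyond the largest observation, $\widehat f_h'<0$ automatically. To prove $N(h)=k$, it is then enough to show that $\widehat f_h'<0$ on $[x_1,T]$, where $T$ exceeds all observations whp, and to argue likewise on the left.

### A.4 Lemmas for the presence of spurious modes

**Lemma 4** *Let $K\in\mathcal K_\nu$. There is $c>0$, depending only on $K$, with the following property. If $L$ observations are each at distance at least $\Delta$ from all other observations, then $N(h)\ge L$ for all $h\le c\Delta n^{-1/(\nu+2)}$.*

**Proof** Choose $t_0>0$ with $K'(t_0)<0$, and take $c<1/(2t_0)$. Let $X_i$ be one of the $L$ observations. At $X_i\mp t_0h$, its own contribution to $nh^2\widehat f_h'$ is $\pm|K'(t_0)|$. All other observations together contribute at most
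$$Cn(2h/\Delta)^{\nu+2}\le C(2c)^{\nu+2}$$
in absolute value. For small $c$, the sign changes from positive to negative in each of $L$ disjoint intervals. ∎

**Lemma 5** *Let $K\in\mathcal K_\nu$ and $\varepsilon\in(0,1)$. Suppose that each $h$ in a nonrandom set $H_n\subset[n^{-1},1]$ is assigned an interval $I$ and a number $\varphi>0$, and put $\sigma^2=\kappa\varphi/(nh^3)$. Suppose that, for all large $n$, all $h\in H_n$ and all $x\in I$:*

*(i) $|I|\ge n^\varepsilon h$ and $nh\varphi\ge n^\varepsilon$;*

*(ii) $f(x)\ge\varphi$ and $v(x)\le C\sigma^2$;*

*(iii) $m(x)^2\le2(1-\varepsilon)\sigma^2\log(|I|/h)$.*

*Then, for some $c>0$, whp $N(h)\ge n^c$ for all $h\in H_n$.*

**Proof** Put $\Lambda=\log(|I|/h)$. As $|I|\le1/\varphi\le nh$, we have $\varepsilon\log n\le\Lambda\le\log n$. Also, (i) gives $1/(nh^2)\le Cn^{-\varepsilon/2}\sigma$, and hence $\sigma\ge c/n$.

Let $L=\lceil n^{\varepsilon^2/10}\rceil$. We shall find $2L$ increasing points at which $\widehat f_h'$ is alternately at least $\sigma/2$ and at most $-\sigma/2$. Since $|\partial_h\widehat f_h'|\le Cn^3$, it suffices to do so for $h$ in an $n^{-5}$-dense subset of $H_n$ having $O(n^5)$ elements.

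For each such $h$, place $\lfloor|I|/(2Lh)\rfloor\le n$ disjoint open windows of half-width $Lh$ in $I$, with centres $y_j$. Write

$$\widehat f_h'(y_j)=m(y_j)+S_j+R_j,$$

where $S_j$ and $R_j$ are the centred contributions of the observations inside and outside the $j$-th window. We have $\operatorname{var}R_j\le Cv(y_j)/L\le C\sigma^2/L$. Bernstein's inequality and a union bound show that whp $|R_j|\le\sigma/2$ for all these $j$ and $h$.

To handle the $S_j$, replace the sample size by a Poisson variable with mean $n$, keeping the factor $1/n$ and the centring constants. The $S_j$ become independent centred compound Poisson variables, with jumps bounded by $C/(nh^2)$. By (ii), their variances satisfy

$$s_j^2\ge\frac{\varphi}{nh^3}\int_{-L}^LK'(s)^2\,\mathrm ds=(1-o(1))\sigma^2.$$

For $\theta=O(\sqrt{\log n})$, the compound Poisson formula gives

$$\log\mathrm Ee^{\theta S_j/s_j}=\tfrac12\theta^2\{1+O(|\theta|n^{-\varepsilon/2})\}.$$

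Take $z^2=2(1-\varepsilon/2)\Lambda$. By (iii), $zs_j\ge|m(y_j)|+\sigma$ for large $n$. The Gärtner–Ellis theorem, applied along arbitrary sequences of $(h,j)$, yields uniformly

$$\Pr\{\pm S_j>|m(y_j)|+\sigma\}\ge e^{-(1-\varepsilon/3)\Lambda}.$$

Divide the windows into $2L$ consecutive groups, each with at least $ce^\Lambda/L^2$ members. Ask for a positive excursion of this size in each odd group, and a negative one in each even group. By independence, a given group fails with probability at most

$$\exp(-ce^{\varepsilon\Lambda/3}/L^2)\le\exp(-cn^{2\varepsilon^2/15}).$$

Conditioning on the Poisson variable being equal to $n$ multiplies this bound by $O(\sqrt n)$. A union bound over the groups and the $O(n^5)$ bandwidths completes the proof. ∎

### A.5 Expansion in light tails

**Lemma 6** *Let $K\in\mathcal K_\nu$, let (5) hold, and put $D=1/\log n$. Fix $0<c_1<c_2$. The following hold uniformly for $h\le n^{-c_1}$ and for $x>0$ with $c_1\log n\le\psi(x)\le c_2\log n$. The functions $f$ and $f'$ change by a factor $1+o(1)$ over distances $O(D)$ from $x$, and*

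$$-m(x)=(1+o(1))\psi'(x)f(x)+r(x),\qquad r(x)=O(p(x)).$$

*For the t(ν) kernel, $r(x)=(1+o(1))b_\nu p(x)$.*

**Proof** In this range, $x\asymp(\log n)^{1/\beta}$ and $\psi'(x)\asymp(\log n)/x$. Thus $D\psi'(x)\to0$, which together with (5) gives the first assertion. Since $D/h\to\infty$, the first integral in (11) is $(1+o(1))f'(x)$.

In the second integral, put $y=x-t$ and fix $\eta\in(0,1/2)$. The range $|y|>\eta x$ contributes at most

$$Ch^\nu D^{-\nu-2}\Pr(|X_1|>\eta x)\le h^\nu n^{-c}=o(p(x)).$$

The range $|y|\le\eta x$ has probability tending to one, and on it $K_h'(x-y)=O(p(x))$. For the t(ν) kernel, (2) gives $K_h'(x-y)=-(1+O(\eta)+o(1))b_\nu p(x)$ there. Let $\eta\to0$. ∎

## B Proofs of the main results

We begin with Theorem 2, because Theorem 1 uses it.

### B.1 Proof of Theorem 2(a)

Choose a finite $a'\in(\nu+2,a)$ for which the exponents $\gamma_i'$, obtained by putting $a'$ in (7), are all at least $\gamma-\varepsilon/2$. Thus $h\ge n^{-\gamma_i'+\varepsilon/2}$ for $i=1,2,3$, and Lemma 3 applies.

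By Assumption 2, $f(x)=O(|x|^{-a''-1})$ for every $a''<a$. Hence whp all observations lie in $[-T,T]$, where $T=n^{1/a'}$.

Let $x\in[x_1,T]$, and put

$$\bar f(x)=\int_{x/2}^{3x/2}K_h(x-y)f(y)\,\mathrm dy\le f(x/2)\le Cx^{-a'-1}.$$

Assumptions 1 and 2 give $|f'(y)|\ge cf(y)/y$ for $y\ge x_1/2$. Combine this with Lemma 1. Also split $v$ at $|hs|=x/2$, using $(1+|s|)^{-2\nu-3}\le CK(s)$. We obtain

$$-m\ge c\left(p+\frac{\bar f}x\right),\qquad v\le\frac{C\bar f}{nh^3}+\frac{Cxp^2}{nh}. \tag{13}$$

By Lemma 2, we shall have $|W|=o(|m|)$, and hence $\widehat f_h'<0$, if each of

$$nh^2p,\qquad\frac{nh}x,\qquad\frac{nh^3m^2}{\bar f} \tag{14}$$

exceeds a positive power of $n$. The third is taken to be infinite if $\bar f=0$.

The inequality $h/T\ge n^{-1/(\nu+2)+\varepsilon/2}$ settles the first two, since $nh^2p=n(h/x)^{\nu+2}$. For the third, (13) gives both $m^2\ge cp\bar f/x$ and $m^2\ge cp^2$. Therefore

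$$\frac{nh^3m^2}{\bar f}\ge c\max\left\{nh^{\nu+3}x^{-\nu-3},\ nh^{2\nu+3}x^{a'-2\nu-3}\right\}.$$

At $x_h=h^{-\nu/(a'-\nu)}$, both terms equal $nh^{1/\gamma_2'}\ge n^{\varepsilon/(2\gamma_2')}$. The first term is decreasing, which covers $x\le x_h$. The second is monotone, and at $x=T$ it equals

$$n^2(h/T)^{2\nu+3}\ge n^{1/(\nu+2)}.$$

This covers $x_h\le x\le T$. ∎

### B.2 Proof of Theorem 2(b)

We may assume $\varepsilon<1/20$. Put $\alpha=1/(a+1)$. For large $t$, let $I_t$ be the interval of the right tail on which $t\le\psi\le t+1$. By Assumption 2, uniformly on $I_t$,

$$f\asymp e^{-t},\qquad\frac1{\psi'}=e^{\alpha t+o(t)},\qquad|I_t|=e^{\alpha t+o(t)}. \tag{15}$$

Indeed, for finite $a$ we have $\psi\sim(a+1)\log x$ and $1/\psi'\sim\alpha x$. For $a=\infty$ we have $\log x=o(\psi)$ and $e^{-o(\psi)}\le1/\psi'\le x$. The statement about $|I_t|$ follows from the mean value theorem.

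*Isolated observations.* For small $\delta>0$, take $t=(1-\delta)(1+1/a)\log n$ and $\Delta=n^{-3\delta}|I_t|$. By (15), the expected number of observations in $I_t$ is $n^{\delta+o(1)}$.

The expected number of pairs in $I_t$ closer than $\Delta$ is at most $n^{-\delta+o(1)}$. The expected number of observations in $I_t$ within $\Delta$ of its ends is at most $n^{-2\delta+o(1)}$. Thus whp at least $n^{\delta/2}$ observations are at distance at least

$$\Delta=n^{(1-\delta)/a-3\delta+o(1)}$$

from all others. For small $\delta$, Lemma 4 proves the claim for all $h\le n^{-\gamma_3-\varepsilon}$. This finishes the case $\gamma=\gamma_3$. Since $\gamma_3<1/2$, it covers $h\le n^{-2/3}$ in every case.

*Noise near a mode.* Let $n^{-2/3}\le h\le n^{-1/5-\varepsilon}$. For large $n$, the function $m$ has a zero $\xi$ close to a mode of $f$. Take $I=[\xi,\xi+n^\varepsilon h]$, and let $\varphi$ be half the height of that mode.

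Conditions (i) and (ii) of Lemma 5 are immediate. Since $m'$ is bounded, on $I$ we have

$$m^2/\sigma^2\le Cn^{2\varepsilon}nh^5\le Cn^{-3\varepsilon},$$

which gives (iii). This finishes the case $\gamma=\gamma_1$. It also covers $n^{-2/3}\le h\le n^{-1/4}$ in every case.

*Noise in the belt.* In the remaining case, $\gamma=\gamma_2<\gamma_3$, so $a>3\nu+6$ and $\gamma_2>0$. Let $n^{-1/4}\le h\le n^{-\gamma_2-\varepsilon}$, and define $t$ by

$$e^{(1+2\alpha)t}=n^{1+\varepsilon}h^3.$$

Then $t\asymp\log n$. Put $u=e^{\alpha t}$ and $\varphi=e^{-t-1}$, so that $nh^3\varphi/u^2\asymp n^{-\varepsilon}$. Let $I$ be the middle third of $I_t$, and let $D=|I|=un^{o(1)}$.

Set $\theta=\{1-(\nu+1)\alpha\}/(1+2\alpha)>0$. Then $3+\nu/\theta=1/\gamma_2$, and so

$$\frac{h^\nu u^{-\nu-1}}\varphi\asymp\left(n^{1+\varepsilon}h^{1/\gamma_2}\right)^\theta\le1. \tag{16}$$

By (12), (15) and (16), we have $|m|\le n^{o(1)}\varphi/u$ on $I$. Hence $m^2/\sigma^2\le n^{-\varepsilon+o(1)}$. By (16) again,

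$$h^{2\nu+2}D^{-2\nu-3}\le n^{o(1)}\varphi\,(h/u)^{\nu+2}=o(\varphi),$$

so (10) gives $v\le C\sigma^2$. Finally, $|I|/h\ge n^{\gamma_2}$ and $nh\varphi\asymp n^{-\varepsilon}u^2/h^2\ge n^{2\gamma_2}$. Lemma 5 applies, with $\gamma_2$ in the role of its $\varepsilon$. ∎

### B.3 Proof of Theorem 1

Condition (5) implies Assumption 2 with $a=\infty$, so $\gamma=1/(\nu+3)$. Put

$$\ell=\frac{\log n}{\nu+3},\qquad\xi_n=\left(\frac{\nu\ell}\lambda\right)^{1/\beta},\qquad D=\frac1{\log n}.$$

Then $h_n=e^{-\ell}n^{o(1)}$. We choose $\eta>0$ small in terms of $\varepsilon$, and then $\delta>0$ small in terms of $\eta$ and $\varepsilon$. Theorem 2 settles all $h$ outside $[n^{-\delta}h_n,n^\delta h_n]$, so we work inside this range.

Define

$$Z=\{x>0:|\psi(x)-\nu\ell|\le\eta\ell\},\qquad\sigma(x)^2=\frac{\kappa f(x)}{nh^3}.$$

On $Z$, inequality (10) and Lemma 6 give $v\le C\sigma^2$ and $\operatorname{var}W\le(1+o(1))\sigma^2$. We also have $nhf\ge e^\ell$ there.

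Moreover, on $Z$ we have $x=(1+O(\eta))\xi_n$ and $\psi'(x)=(1+O(\eta))\beta\nu\ell/\xi_n$ for large $n$. Substituting (6),

$$\frac{4\psi'f\,b_\nu p}{\sigma^2}=\frac{4b_\nu\psi'\,nh^{\nu+3}}{\kappa x^{\nu+2}}=(1+O(\eta))\,2\ell\left(\frac h{h_n}\right)^{\nu+3}. \tag{17}$$

*Part (b).* Let $h\le(1-\varepsilon)h_n$. By the intermediate value theorem, the equation $\psi'f=b_\nu p$ has a solution $x$ with $\psi(x)=\nu\ell+O(\delta\log n)$. Take $I=[x,x+D]\subset Z$ and $\varphi=f(x+D)$.

On $I$, Lemma 6 gives $m^2=(1+o(1))\,4\psi'f\,b_\nu p$. By (17),

$$m^2/\sigma^2\le2(1-\varepsilon)^5(1+O(\eta))\ell,$$

whereas $\log(|I|/h)\ge(1-o(1))\ell$. The conditions of Lemma 5 hold, with $\min\{\varepsilon,1/(2\nu+6)\}$ in the role of its $\varepsilon$.

*Part (a), inside $Z$.* Let $h\ge(1+\varepsilon)h_n$. Lemma 6, the inequality $(y+z)^2\ge4yz$ and (17) give

$$-m\ge\sigma\sqrt{2(1+4\varepsilon)\ell}\quad\text{on }Z.$$

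Take a grid of mesh $n^{-\delta}h_n$ in both $x$ and $h$. It has at most $e^\ell n^{3\delta+o(1)}$ points. At each of them, Bernstein's inequality and $nhf\ge e^\ell$ yield

$$\Pr\left\{W>\sigma\sqrt{2(1+2\varepsilon)\ell}\right\}\le e^{-(1+2\varepsilon-o(1))\ell}.$$

The sum of these probabilities tends to zero when $3\delta<\varepsilon/(\nu+3)$.

Between neighbouring grid points, $\sigma$ changes by a factor $1+o(1)$. By Lemma 2, $W$ changes by at most $Cn^{-\delta}\sigma\sqrt{\log n}=o(\sigma)$. Hence whp $\widehat f_h'<0$ on $Z$, for all these $h$.

*Part (a), outside $Z$.* The observations are whp bounded by $T=(\log n)^{2/\beta}$. On $[x_1,T]$, the first two quantities in (14) exceed a positive power of $n$.

To the left of $Z$, monotonicity gives $\bar f\ge f/3\ge e^{-(\nu-\eta)\ell}/3$. By (13), the third quantity in (14) is then at least

$$c\,nh^3\bar f/x^2\ge e^{\eta\ell}n^{o(1)}.$$

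To the right of $Z$, we have $\sup_{|y-x|\le D}f(y)\le Ce^{-(\nu+\eta)\ell}$. Inequality (10) and $-m\ge cp$ give

$$\frac{m^2}v\ge n^{o(1)}\min\left\{nh^{2\nu+3}e^{(\nu+\eta)\ell},\ nh\right\}\ge e^{\eta\ell}n^{o(1)}.$$

In both regions, Lemma 2 gives $|W|=o(|m|)$, so $\widehat f_h'<0$.

Finally, the conditions on $\nu$ and $\beta$ ensure that $nh_n^5/\log n\to\infty$. Lemma 3 therefore gives exactly $k$ modes in $G$. ∎

### B.4 Proof of Theorem 3

The tails of $f$ are monotone, so (8) is equivalent to $|x|^{\nu+3}f(x)\to0$ as $|x|\to\infty$.

*Sufficiency.* Fix $h\le h_0$, with $h_0$ as in Lemma 3, and allow constants to depend on $h$. By (8), whp the observations lie in $[-T,T]$, where $T=n^{1/(\nu+2)}$.

On an interval of unit length, $\sup W^2\le2\int\{W^2+(\partial_xW)^2\}$. Both terms of the integrand have expectation at most $Cv$. Lemma 1 gives $-m\ge cx^{-\nu-2}$ for $x\ge x_1$, and (10) with $D=x/2$ bounds $v$.

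Cover $[x_1,T]$ by consecutive unit intervals and apply Markov's inequality on each. The probability that $\widehat f_h'\ge0$ somewhere on $[x_1,T]$ is at most

$$\frac Cn\int_{x_1}^{T+1}x^{2\nu+4}\left\{f(x/2)+x^{-2\nu-3}\right\}\mathrm dx=\frac{o(T^{\nu+2})+O(T^2)}n\to0.$$

Together with Lemma 3, this proves $\Pr\{N(h)=k\}\to1$ for each fixed $h\le h_0$. A diagonal argument gives a sequence $h\to0$, as slow as we wish, with the same property.

*Necessity.* After a reflection if needed, $g(x)=x^{\nu+3}f(x)$ is at least some $c_1>0$ at arbitrarily large $x$. We claim that there are arbitrarily large $T$ with

$$g(T)\ge c_1,\qquad f(T/2)\le2^{\nu+4}f(T).$$

Otherwise, for all $T$ above some $T_0$, the inequality $g(T)\ge c_1$ would imply $g(T/2)>2g(T)$. Repeated halving would then make $g$ unbounded on $[T_0/2,T_0]$, which is impossible.

For such a $T$, take $n=\lceil1/\{Tf(T)\}\rceil$. Then $n\to\infty$, $n\le CT^{\nu+2}$, and $nf\asymp1/T$ on $[T/2,T]$. Divide this interval into $2k+3$ equal parts, whose expected counts are bounded away from zero and infinity.

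With probability bounded away from zero, each of the $k+1$ even-numbered parts contains exactly one observation and the odd-numbered parts are empty. Lemma 4 then applies with $\Delta=T/(4k+6)$. Since $\Delta n^{-1/(\nu+2)}$ is bounded away from zero, it gives $N(h)\ge k+1$ for all $h$ below a positive constant. ∎

### B.5 Proof of Corollary 1

Let $\chi_K$ and $\chi_f$ be the characteristic functions of $K$ and $f$. The integrated squared bias is

$$Q(h)=\frac1{2\pi}\int\{1-\chi_K(ht)\}^2|\chi_f(t)|^2\,\mathrm dt,$$

and, with $k_{02}=\int K^2$,

$$Q(h)+\max\left\{0,\frac{k_{02}}{nh}-\frac1n\int f^2\right\}\le M(h)\le Q(h)+\frac{k_{02}}{nh}. \tag{18}$$

The function $Q$ is positive and continuous, with a positive limit at infinity.

For the t(ν) kernel, $1-\chi_K(t)$ has exact order $|t|^{\min\{\nu,2\}}$ as $t\to0$, except that the order is $t^2\log(1/|t|)$ when $\nu=2$. Since $\int t^4|\chi_f|^2<\infty$, it follows that as $h\to0$,

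$$Q(h)\asymp h^{2\min\{\nu,2\}}\quad(\nu\ne2),\qquad Q(h)\asymp h^4\log^2(1/h)\quad(\nu=2).$$

For $n^{-1/5}\le h\le1$, the term $1/(nh)$ is $O(Q(h))$. The two statements on the order of $M^*$ now follow from Theorems 2 and 1.

It remains to maximize $\rho$. Suppose first that $a\ge8$. For $\nu\ge2$, we have $\rho=4\min\{\gamma_2,\gamma_3\}$, which is strictly decreasing. On $(0,2)$, the functions $\nu\gamma_1$, $\nu\gamma_2$ and $\nu\gamma_3$ are strictly increasing, because

$$(\nu\gamma_2)'=\frac{3-(6\nu+\nu^2)/a}{(\nu+3)^2}>0,\qquad(\nu\gamma_3)'=\frac2{(\nu+2)^2}-\frac1a>0.$$

Hence $\nu^*=2$, and substitution gives the last two lines of (9).

Now let $2<a<8$. We always have $\rho\le2\nu\gamma_3$, and the right side is uniquely maximized at $\nu=\sqrt{2a}-2<2$. At this point,

$$\gamma_3=\frac1{\sqrt{2a}}-\frac1a\le\frac18\qquad\text{and}\qquad a<3\sqrt{2a}=3\nu+6.$$

Thus $\gamma=\gamma_3$, and the bound is attained. This gives the first line of (9). ∎

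### B.6 Proof of Theorem 4

Inequality (18) holds for this kernel too. As $t\to0$, the ratio $\{1-\chi_K(t)\}/t^2$ tends to half the variance of $K$, whether finite or infinite. By Fatou's lemma, $\liminf_{h\to0}Q(h)/h^4$ is positive, and it is infinite if that variance is infinite. In the latter case, (18) already gives $n^{4/5}\inf_hM(h)\to\infty$.

Suppose that the variance is finite. By (18), a bound on $n^{4/5}M(h)$ confines $h$ to $[A^{-1}n^{-1/5},An^{-1/5}]$ for some $A$. It suffices to show, for each $A$, that whp $N(h)>k$ throughout this range.

Finite variance and monotonicity give $K(t)=O(t^{-3})$. Convexity then gives $|K'(t)|\le2K(t/2)/t=O(t^{-4})$ for large $t$. Hence $K\in\mathcal K_2$.

For each $h$ in the range, choose a large $x$ with $\psi'(x)f(x)=h^2x^{-4}$, so that $\psi(x)\sim\frac25\log n$. Take $D=1/\log n$, $I=[x,x+D]$ and $\varphi=f(x+D)$. Then

$$|I|/h=n^{1/5+o(1)},\qquad nh\varphi=n^{2/5+o(1)},$$

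and (10) gives $v\le C\sigma^2$ on $I$. By Lemma 6, $|m|\le Ch^2x^{-4}$ on $I$. Therefore

$$\frac{m^2}{\sigma^2}\le C\,nh^5\,\frac{\psi'(x)}{x^4}\le\frac{C\log n}{x^5}=o(\log n).$$

Lemma 5 shows that whp $N(h)\ge n^c$ throughout the range. ∎
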